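\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\tw}{\tilde w}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\eR}{\varepsilon_{\mathrm{RME}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\ALD}{\mathcal A_{\mathrm{LD}}}
\newcommand{\AR}{\mathcal A_{\mathrm R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
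\DeclareMathOperator{\Peel}{Peel}
\DeclareMathOperator{\Polish}{Polish}

\title{List-Decodable Mixture Learning by Greedy Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dmitriev et al.\ (2024) showed that the means of a separated mixture can be estimated even when the outliers outweigh some of its components. For $k$ components of weight at least $w$ and an $\e$-fraction of outliers, they output $k+O(\e/w)$ points, and each mean is estimated about as well as if the other components were absent. We give a short proof of this theorem with a different algorithm. We pool all candidate means and repeatedly remove the heaviest part of the sample that concentrates near the Voronoi cell of one candidate. Every component gives rise to a part almost as heavy as itself, so only about $\e$ mass is left for the other parts. This bounds the list size by $k+3\e/w$, and an averaging argument bounds the error.
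\end{abstract}

\section{Introduction}

Data that pool several subpopulations are often summarized by one mean for each of them. When outliers outweigh a subpopulation, they can also imitate it. An algorithm must then return more points than there are subpopulations, and one would like the surplus to be small.

Dmitriev, Buhai, Tiegel, Wolters, Novikov, Sanyal, Steurer and Yang~\cite{source} named this task \emph{list-decodable mixture learning} and reduced it to mean estimation with a known inlier fraction. Suppose that $k$ separated components have unknown weights $w_i\ge w$ and that the outliers have weight $\e$. Their list has size $k+O(\e/w)$, and their error on component $i$ is essentially that of a base learner facing inlier fraction $w_i/(w_i+\e)$. Their proof, the only one we know of, controls the list size twice. An outer stage splits the data into overlapping sets and accounts for the inliers left over along the way. An inner stage then filters candidates at many scales, restarting whenever an earlier choice becomes invalid. This raises a question:
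\begin{center}
\emph{Can one pruning rule, told nothing about its candidates, yield both the list size and the error?}
\end{center}

\paragraph{Contributions}
We give such a rule, which we call \emph{peeling}, and use it to reprove the main theorem of~\cite{source} in both of its forms (Theorems~3.3 and~C.1 there). Peeling accepts any polynomially long list. Candidates can therefore be generated from overlapping regions and for all guesses of the weights, with no accounting. Table~\ref{tab} compares the two proofs. We use no lemma of~\cite{source}. Apart from textbook tools, the only outside results are the two probability bounds stated in Appendix~\ref{app:conc}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
& \textbf{Dmitriev et al.~\cite{source}} & \textbf{This paper}\\
\midrule
Isolating clusters & adaptive two-scale loop & one fixed region per rough center\\
Pruning & multi-scale filter with restarts & heaviest piece first\\
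Counting the list & four separate contributions & total mass is one\\
List size & $k+O(\e/w)$ & $k+3\e/w$\\
Order of separation & $\sqrt t\,w^{-4/t}+f(w)$ & $\sqrt t\,w^{-3/t}+f(w)$\\
\bottomrule
\end{tabular}
\caption{The two proofs. Moments are bounded up to order $t$, and $f$ is the error of the list-decoding learner.}
\label{tab}
\end{table}

\section{Settings}

The model is that of~\cite{source}, whose $w_{\mathrm{low}}$ we shorten to $w\in(0,1/2]$. Fix an even integer $t\ge2$, and write $\dist(\mu,L)=\min_{z\in L}\norm{z-\mu}$.

\subsection{Mixtures with adversarial outliers}

\begin{definition}
The family $\cD$ consists of the distributions $D$ on $\R^d$, with mean $\mu$, such that $\mathbb E_{x\sim D}\langle x-\mu,v\rangle^s\le(s-1)!!$ for all unit vectors $v$ and all even $s\le t$.
\end{definition}

We receive i.i.d.\ samples from
\begin{equation}\label{eq:model}
\cX=\sum_{i=1}^k w_iD_i+\e Q,\qquad w_i\ge w,\qquad \sum_{i=1}^k w_i+\e=1,
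\end{equation}
where $D_i\in\cD$ has mean $\mu_i$ and $Q$ is arbitrary. The weights $w_i$ and $\e$ are unknown. The \emph{relative weights} are
\[
\tw_i=\frac{w_i}{w_i+\e+w^2}\ge0.8w,\qquad \te_i=1-\tw_i\ge0.8w^2 .
\]
For $p\in(0,1]$ let
\[
\psi(p)=\min_{s\in\{2,4,\dots,t\}}\sqrt s\;p^{-1/s}.
\]
This function is non-increasing, $\sqrt2\le\psi(p)\le\sqrt{2/p}$, and $\psi(p/a)\le\sqrt a\,\psi(p)$ for $a\ge1$. Since $(s-1)!!\le s^{s/2}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
D_i\{x:\langle x-\mu_i,v\rangle\ge\psi(p)\}\le p\qquad\text{for every unit vector }v.
\end{equation}

\subsection{Mean estimation with a known inlier fraction}

\begin{definition}[Corruption model]\label{def:cor}
An \emph{$\alpha$-input} of size $n$ for $D$ is a multiset formed as follows. First $n_1=\lceil\alpha n\rceil$ points are drawn i.i.d.\ from $D$. An adversary then deletes at most $w^2n_1$ of them and adds arbitrary points until there are $n$.
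\end{definition}

\section{Main results}

The theorem is a reduction to two base learners, which are given $\alpha$ and an $\alpha$-input for some $D\in\cD$.

\begin{assumption}[Base learners]\label{asm:base}
There are non-increasing functions $f,g$ and a number $0\le\eR\le1/2-2w^2$ such that the following hold for every $D\in\cD$, with mean $\mu$, and every adversary.
\begin{enumerate}[(a)]
\item For $\alpha\in[\min(w,1/3),1/3]$, the algorithm $\ALD$ returns $\alpha^{-O(1)}$ points. With probability at least $1/2$, one of them is within $f(\alpha)$ of $\mu$.
\item For $\alpha\in[1-\eR,1]$, the algorithm $\AR$ returns one point. With probability at least $1/2$, it is within $g(\alpha)$ of $\mu$.
\end{enumerate}
\end{assumption}

For $\alpha>1/3$, running $\ALD$ means running it with parameter $1/3$, and we set $f(\alpha)=f(1/3)$. Let $N$ and $T\ge N$ bound the samples and time of one call to either learner with $w\le\alpha\le1-w^2/2$. These costs are written $N_{LD}(w)+N_R(w)$ and $T_{LD}(w)+T_R(w)$ in~\cite{source}. A call that exceeds its bound on time or list size is discarded.

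\begin{assumption}\label{asm:reg}
We have $\eR\ge0.01$. For a constant $C$, we have $f(x/2)\le Cf(x)$ on $(0,1/3]$ and $g(x-(1-x)^2)\le Cg(x)$ on $[0.99,1]$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3.3]{source}}]\label{thm:main}
Let $\cX$ be as in~\eqref{eq:model} and let Assumptions~\ref{asm:base} and~\ref{asm:reg} hold. Suppose that $\norm{\mu_i-\mu_j}\ge C_0(\sqrt t\,w^{-4/t}+f(w))$ for $i\ne j$, where $C_0$ is a large universal constant. There is an algorithm using $\poly(d,1/w)\,N$ samples and $\poly(d,1/w)\,T$ time whose output $L$ satisfies the following with probability at least $1-w^c$, for any prescribed constant $c$. The list has size $|L|\le k+O(\e/w)$, and for every $i\in[k]$,
\[
\dist(\mu_i,L)=O\Big(\min_{1\le t'\le t}\sqrt{t'}\,\tw_i^{-1/t'}+f(\min(\tw_i,1/3))\Big).
\]
Moreover, $\dist(\mu_i,L)=O(g(\tw_i))$ whenever $\te_i\le0.001$.
\end{theorem}

We derive this in Appendix~\ref{app:main} from the more precise Theorem~\ref{thm:general}, which does not need Assumption~\ref{asm:reg}.

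\paragraph{Gaussian case}
Theorem~\ref{thm:general} also admits learners that work only for identity-covariance Gaussians. For $t=\Theta(\log(1/w))$ and $p\ge w^3/100$ we have $\psi(p)=O(\sqrt{\log(2/p)})$. The learners used in~\cite[Corollary~3.4]{source} have $f(\alpha)=O(\sqrt{\log(1/\alpha)})$ and $g(1-p)=O(p\sqrt{\log(1/p)})$. With them we recover that corollary: separation of order $\sqrt{\log(1/w)}$ gives error $O(\sqrt{\log(1/\tw_i)})$, and error $O(\te_i\sqrt{\log(1/\te_i)})$ when $\te_i$ is small.

\paragraph{Comparison with prior work}
Besides the small gains in Table~\ref{tab}, our algorithm needs neither $k$ nor $g$. It also only pools the outputs of the base learners. Success probability $1/2$ is therefore enough as it stands, and $\AR$ never has to be converted into an estimator that returns a single point with high probability.

\section{Algorithm sketch}\label{sec:alg}

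This section specifies the algorithm completely and explains the idea of the analysis. Let $\delta$ be the allowed failure probability, and set
\[
\eta=\frac{w^3}{100},\qquad r=f(w)+6\psi(\eta),\qquad K=\Big\lceil\frac{10}w\ln\frac6{w\delta}\Big\rceil,\qquad
A=\{w,w+w^5,w+2w^5,\dots\}\cap\big(0,1-\tfrac{w^2}2\big].
\]
The \emph{levels} are the numbers $\eta,2\eta,4\eta,\dots$ that are at most $1/4$.

\begin{algorithm}[h]
\caption{Full algorithm}\label{alg}
\begin{algorithmic}[1]
\State Draw a sample $S$ of size $\poly(d,1/w,\log(1/\delta))$ from $\cX$. Let $P$ be its empirical distribution.
\State Let $H_0$ collect the outputs of $K$ trials of $\ALD$ on $(\R^d,w)$.
\State Let $L_0$ be the set of centers of the pieces in $\Peel(H_0)$.
\State Let $H$ consist of $H_0$ and, for all $c\in L_0$ and $\alpha\in A$, the outputs of $K$ trials of each learner on $(U_c,\alpha)$. Use $\AR$ only when $\alpha\ge1-\eR$.
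\State \Return $L=\{\Polish(h,\nu):(h,\nu)\in\Peel(H)\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Peeling: shortening a list}

For distinct $a,b\in\R^d$, the signed distance to their bisecting hyperplane is
\[
\ell_{a,b}(x)=\frac{\norm{x-a}^2-\norm{x-b}^2}{2\norm{a-b}} .
\]
This is an affine function with unit gradient, and $\ell_{a,b}(x)\le0$ exactly when $x$ is at least as close to $a$ as to $b$. Since $\norm{a-b}\le\norm{x-a}+\norm{x-b}$,
\begin{equation}\label{eq:bis}
\norm{x-a}-\norm{x-b}\le2\ell_{a,b}(x)\qquad\text{whenever }\norm{x-a}\ge\norm{x-b}.
\end{equation}
Let $H$ be a finite set of candidates. A nonnegative measure $\nu$ on $S$, of total mass $|\nu|$, \emph{fits} $h\in H$ if
\begin{equation}\label{eq:fit}
\nu\{x:\ell_{h,h'}(x)\ge\psi(p)\}\le4p\,|\nu|\qquad\text{for all }h'\in H\setminus\{h\}\text{ and all levels }p.
\end{equation}
These constraints are linear in $\nu$, so a round of Algorithm~\ref{alg:peel} amounts to $|H|$ linear programs. At most $2/w$ pieces are recorded.

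\begin{algorithm}[h]
\caption{$\Peel(H)$}\label{alg:peel}
\begin{algorithmic}[1]
\State $R\gets P$
\Loop
\State Among all $h\in H$ and all $\nu\le R$ that fit $h$, choose a pair maximizing $|\nu|$.
\State \textbf{if} $|\nu|<w/2$ \textbf{then return} the recorded pieces
\State Record the \emph{piece} $(h,\nu)$, with \emph{center} $h$, and set $R\gets R-\nu$.
\EndLoop
\end{algorithmic}
\end{algorithm}

A true mean lies in the Voronoi cell of its nearest candidate, however poor that candidate is. So cluster $i$, and any half of it, fits some candidate. The first piece that cuts into this cluster must then weigh about $w_i$ or more, and the $k$ first pieces leave mass about $\e$ for all the others. This bounds the list size. For the error, the pieces near $\mu_i$ weigh at most about $w_i+\e$ in total. One of the heavy ones thus takes an $\Omega(\tw_i)$ share of its mass from cluster $i$. By~\eqref{eq:fit}, its center is nearly as close to $\mu_i$ as the best candidate.

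\subsection{Trials: generating candidates}

Let $\pi(x)$ be the point of $L_0$ nearest to $x$, with ties broken in a fixed order. For $c\in\R^d$ define the region
\[
U_c=\{x\in\R^d:\norm{\pi(x)-c}\le2r\}.
\]
If $c$ is near $\mu_i$, this region contains almost all of $D_i$ and almost nothing of the other components. Suppose that a learner needs $n$ points at parameter $\alpha$. A \emph{trial on $(U,\alpha)$} draws $\lceil4n/w\rceil$ fresh samples from $\cX$ and runs the learner on the first $n$ that lie in $U$. If there are fewer than $n$, it returns nothing.

\subsection{Polishing: clusters with few outliers}

Peeling loses an additive constant, which matters only when $\te_i$ is small. In that case the first piece of cluster $i$ is close to the cluster itself, so we can compare candidates on it. Given a piece $(h,\nu)$ and an affine function $\ell$, let $q$ be the quantile function of $\ell(x)$ for $x\sim\nu/|\nu|$. The trimmed mean at level $p$ is
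\[
M_p(\ell)=\frac1{1-2p}\int_p^{1-p}q(u)\,du .
\]
Say that $z\in H$ is \emph{rejected at level $p$} if $M_p(\ell_{z,z'})>4p\psi(p)$ for some $z'\in H\setminus\{z\}$. The \emph{score} of $z$ is the largest level at which it is rejected, or $0$ if there is none. Among the $z\in H$ with $\norm{z-h}\le60$, $\Polish(h,\nu)$ returns one of least score.

\section{Related work}

\paragraph{List-decodable mean estimation}
Efficient algorithms begin with Charikar, Steinhardt and Valiant~\cite{csv}. Our error bound adapts an argument of Steinhardt, Charikar and Valiant~\cite{scv}, who cover the data by nearly disjoint concentrated sets and note that one of them must overlap the inliers. Shortening a list by testing only along differences of candidates appears in~\cite[Proposition~B.1]{dks}; see also the treatment of list reduction in~\cite[Chapter~5]{dk}. Convex programs over sample weights are used to certify candidates in~\cite{dklp,cckl}, and weight is removed iteratively in~\cite{cmy}. We add the one-sided constraints~\eqref{eq:fit}, which involve no error radius, and the count that results from taking the heaviest piece first.

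\paragraph{Mixture learning}
The closest work is~\cite{source}. From it we keep the plan of localizing with one list-decoding run and then calling the base learners on a grid of inlier fractions. Grouping samples by their nearest candidates, as the regions $U_c$ do, follows~\cite{dks,dkklt}.

\paragraph{Robust mean estimation}
Polishing combines known ideas. Trimmed means under contamination are analyzed in~\cite{lm}, and they are used to compare pairs of candidates in~\cite{pn,ppn}. The score is a form of Lepski's method~\cite{lepski}. Lemma~\ref{lem:floor} is a three-point version of the usual lower bound for robust mean estimation (see~\cite{dk,lm}).

\section{Discussion and future work}

The proof separates two tasks. The base learners find good candidates, and the mixture structure then decides which to keep, using only the masses of halfspaces. Our algorithm runs in polynomial time given the learners, but we have not optimized or implemented it. It would be useful to replace its linear programs by a faster filter. We do not revisit the lower bounds of~\cite{source} or its result for mixtures without separation.

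\appendix

\section{Guarantees of the subroutines}\label{app:guar}

From now on we assume that $\norm{\mu_i-\mu_j}>4r$ for $i\ne j$. Let $C_i\subseteq S$ be the samples drawn from component $i$; samples at the same location count as distinct. Halfspaces may be open or closed, and include $\emptyset$ and $\R^d$. Call $S$ \emph{representative} if
\begin{equation}\label{eq:rep}
|P(C_i\cap B)-w_iD_i(B)|\le\eta w_i\qquad\text{for all }i\in[k]\text{ and all halfspaces }B.
\end{equation}
Given a finite set $H$, write $d_i=\dist(\mu_i,H)$, and let $h_i^*\in H$ attain this distance.

\begin{theorem}[Peeling]\label{thm:peel}
Let $S$ be representative and let $d_i\le f(w)$ for all $i$. Then $\Peel(H)$ has at most $k+3\e/w$ pieces, and for each $i$ there is a piece $(h,\nu)$ such that
\begin{enumerate}[(a)]
\item $\norm{h-\mu_i}\le d_i+4\psi(\tw_i/40)$;
\item if $\te_i\le1/16$, then $\big|\nu(B)/|\nu|-D_i(B)\big|\le2\te_i$ for all halfspaces $B$.
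\end{enumerate}
\end{theorem}

\begin{lemma}[Polishing]\label{lem:polish}
If $(h,\nu)$ satisfies (a) and (b) and $\te_i\le1/2$, then $\norm{\Polish(h,\nu)-\mu_i}=O(d_i+\te_i\psi(\te_i))$.
\end{lemma}

Say that $U\subseteq\R^d$ \emph{captures $i$ with purity $\beta$} if $D_i(U)\ge1-w^2/50$ and $\beta=w_iD_i(U)/\cX(U)$.

\begin{lemma}[Regions]\label{lem:region}
Let $|L_0|\le2/w$ and $\dist(\mu_j,L_0)\le r-2\psi(\eta)$ for all $j$. If $\norm{c-\mu_i}\le r$, then $U_c$ captures $i$ with purity at least $w_i/(w_i+\e+w^2/2)\ge\tw_i$.
\end{lemma}

\begin{lemma}[Trials]\label{lem:trial}
Let $U$ capture $i$ with purity $\beta\ge\alpha\ge w$. With probability at least $w/10$, a trial of $\ALD$ on $(U,\alpha)$ returns a point within $f(\alpha)$ of $\mu_i$. If $\alpha\ge1-\eR$, the same holds for $\AR$ with $g(\alpha)$.
\end{lemma}

The last lemma says that polishing loses no more than $\AR$ must lose anyway.

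\begin{lemma}\label{lem:floor}
Assumption~\ref{asm:base}(b) implies $g(1-p)\ge p\psi(p)/80$ for $0<p\le\eR$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{General statement}

\begin{theorem}\label{thm:general}
Let $\cX$ be as in~\eqref{eq:model}, with $\norm{\mu_i-\mu_j}>4f(w)+24\psi(w^3/100)$ for $i\ne j$. Let Assumption~\ref{asm:base} hold with $\cD$ replaced by a family $\cF\subseteq\cD$ that contains $D_1,\dots,D_k$. Put $w_i'=\tw_i-w^5$. Algorithm~\ref{alg} uses $\poly(d,1/w,\log\frac1\delta)\,N$ samples and $\poly(d,1/w,\log\frac1\delta)\,T$ time. With probability at least $1-\delta$, we have $|L|\le k+3\e/w$ and, for all $i$:
\begin{enumerate}[(1)]
\item $\dist(\mu_i,L)\le f(w_i')+O(\psi(\tw_i))$;
\item if $w_i'\ge1-\eR$, then $\dist(\mu_i,L)=O(g(w_i')+\te_i\psi(\te_i))$. For $\cF=\cD$ this is $O(g(w_i'))$.
\end{enumerate}
The implied constants in (1) and (2) are universal.
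\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cF=\cD$ and $\delta=w^c$. The separation suffices because $\psi(w^3/100)\le10\sqrt t\,w^{-3/t}$. Rounding $t'$ up to an even integer shows that $\psi(p)\le\sqrt2\min_{1\le t'\le t}\sqrt{t'}p^{-1/t'}$. Also $w_i'\ge\tw_i/2$, so $f(w_i')\le Cf(\min(\tw_i,1/3))$. This gives the first error bound. For the second, note that $w^5\le(0.8w^2)^2\le\te_i^2$. If $\te_i\le0.001$, then $w_i'\ge\tw_i-\te_i^2\ge0.99$, so (2) applies and $g(w_i')\le Cg(\tw_i)$.
\end{proof}

The detailed form~\cite[Theorem~C.1]{source} follows as well. With $\psi_t(p)=\min_{0<s\le t}\sqrt s\,p^{-1/s}$, it assumes $w\le10^{-4}$ and separation $200\psi_t(w^4)+200f(w)$. It asserts error $O(\psi_t(\tw_i/10)+f(\tw_i/10))$, and error $O(g(\tw_i-3w^2))$ when $\tw_i\ge1-\eR+2w^2$. Theorem~\ref{thm:general} implies this because $\eta\ge w^4$ in that range and $\psi\le\sqrt2\,\psi_t$ on $(0,1/10]$.

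\subsection{Proof of Theorem~\ref{thm:general}}

There are $\poly(1/w)\,K$ trials, so $|H|\le\poly(1/w)\,K$, and the bounds on samples and time follow. Label each sample by its component. For each $i$, the sets $\{i\}\times B$ with $B$ a halfspace have VC dimension $d+1$. By Fact~\ref{fact:vc} and $k\le1/w$, the sample $S$ is representative with probability at least $1-\delta/2$. Below we apply Lemma~\ref{lem:trial} to at most $3k$ batches of $K$ fresh trials. Each batch fails with probability at most $(1-w/10)^K\le w\delta/6$, so the total failure probability is at most $\delta$.

\paragraph{(i) Candidates}
The set $\R^d$ captures each $i$ with purity $w_i\ge w$, so $\dist(\mu_i,H_0)\le f(w)$. Since $\tw_i/40\ge\eta$, Theorem~\ref{thm:peel}(a) gives for each $i$ a point $c\in L_0$ within $f(w)+4\psi(\eta)=r-2\psi(\eta)$ of $\mu_i$. By Lemma~\ref{lem:region}, $U_c$ captures $i$ with purity at least $\tw_i$. If $\tw_i\ge w$, there is an $\alpha_i\in A\cap[w_i',\tw_i]$, and the trials on $(U_c,\alpha_i)$ give
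\begin{equation}\label{eq:cand}
d_i\le f(w_i'),\qquad\text{and}\qquad d_i\le g(\alpha_i)\le g(w_i')\quad\text{if }w_i'\ge1-\eR .
\end{equation}
If $\tw_i<w$, the first bound follows from $H_0\subseteq H$ and the second is vacuous.

\paragraph{(ii) List size and error}
As $H_0\subseteq H$, Theorem~\ref{thm:peel} applies to $H$ and bounds $|L|$. Polishing moves a center by at most $60$, so $\dist(\mu_i,L)\le d_i+4\psi(\tw_i/40)+60$. With~\eqref{eq:cand} this proves (1). Lemma~\ref{lem:polish} and~\eqref{eq:cand} prove the first claim of (2). If $\cF=\cD$, Lemma~\ref{lem:floor} gives $\te_i\psi(\te_i)\le80g(\tw_i)\le80g(w_i')$. \qed

\section{Proof of Theorem~\ref{thm:peel}}

\begin{lemma}\label{lem:fit}
Let $S$ be representative, let $\nu\le P$, and let $i\in[k]$.
\begin{enumerate}[(a)]
\item If $\nu$ is supported on $C_i$ and $|\nu|\ge w_i/2$, then $\nu$ fits $h_i^*$.
\item If $\nu$ fits $h$ and $\norm{h-\mu_i}>d_i+4\psi(p)$ for a level $p$, then $\nu(C_i)\le4p|\nu|+2pw_i$.
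\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be affine with unit gradient and let $p$ be a level. By~\eqref{eq:tail} and~\eqref{eq:rep},
\begin{equation}\label{eq:emp}
P\{x\in C_i:\ell(x)-\ell(\mu_i)\ge\psi(p)\}\le(p+\eta)w_i\le2pw_i .
\end{equation}
(a) For $\ell=\ell_{h_i^*,h'}$ we have $\ell(\mu_i)\le0$. Hence $\nu\{\ell\ge\psi(p)\}\le2pw_i\le4p|\nu|$.

(b) For $\ell=\ell_{h,h_i^*}$ we have $\ell(\mu_i)>2\psi(p)$ by~\eqref{eq:bis}. So each $x\in C_i$ has $\ell(x)\ge\psi(p)$ or $\ell(\mu_i)-\ell(x)\ge\psi(p)$. Bound the mass of the first kind by~\eqref{eq:fit}, and of the second kind by~\eqref{eq:emp} applied to $-\ell$.
\end{proof}

Let there be $m\le2/w$ pieces. A piece $(h,\nu)$ \emph{belongs to $i$} if $\norm{h-\mu_i}\le d_i+4\psi(\eta)$. This radius is at most $r$, so a piece belongs to at most one $i$. Let $\lambda_i$ be the total mass taken from $C_i$ by pieces that do not belong to $i$. Summing Lemma~\ref{lem:fit}(b) with $p=\eta$ over all $i$ and all such pieces gives
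\begin{equation}\label{eq:stray}
\eta+\sum_i\lambda_i\le\eta+4\eta k+2\eta m\le\frac{9\eta}{w}\le0.1w^2 .
\end{equation}
By~\eqref{eq:rep} the outliers have mass at most $\e+\eta$. Therefore
\begin{equation}\label{eq:foreign}
\sum_{(h,\nu)\text{ belonging to }i}\nu(S\setminus C_i)\le\e+\eta+\sum_{j\ne i}\lambda_j\le\e+0.1w^2 .
\end{equation}
Finally, Lemma~\ref{lem:fit}(a), applied to the restriction of $R$ to $C_i$, shows:
\begin{equation}\label{eq:greedy}
\text{a round that starts with $R(C_i)\ge w_i/2$ records a piece of mass at least $R(C_i)$.}
\end{equation}

\paragraph{(i) List size}
Until a piece belonging to $i$ is recorded, $R(C_i)\ge(1-\eta)w_i-\lambda_i\ge w_i/2$. By~\eqref{eq:greedy} such a piece is eventually recorded, and the first one, $\nu_i$, satisfies
\begin{equation}\label{eq:first}
|\nu_i|\ge(1-\eta)w_i-\lambda_i\ge w_i-0.1w^2\ge0.95w_i .
\end{equation}
These $k$ pieces are distinct. By~\eqref{eq:stray} and the first inequality in~\eqref{eq:first}, they weigh at least $1-\e-0.1w^2$ in total. Every other piece weighs at least $w/2$, so $m-k\le2\e/w+0.1$. Since $m-k$ is an integer, either $m=k$ or $0.9(m-k)\le2\e/w$. In both cases $m\le k+3\e/w$.

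\paragraph{(ii) Error}
Fix $i$. Call a piece \emph{good} if $|\nu|\ge w_i/2$ and $\nu(C_i)\ge0.4\tw_i|\nu|$. Every good piece satisfies (a). Otherwise Lemma~\ref{lem:fit}(b), with the level $p\in[\tw_i/40,\tw_i/20)$, would give $\nu(C_i)\le8p|\nu|<0.4\tw_i|\nu|$.

To find a good piece, consider the rounds that start with $R(C_i)\ge w_i/2$. By~\eqref{eq:greedy}, their pieces weigh at least $w_i/2$ each, and together they bring $R(C_i)$ below $w_i/2$. Those that belong to $i$ therefore take at least $(1/2-\eta)w_i-\lambda_i\ge0.4w_i$ from $C_i$. By~\eqref{eq:foreign} their total mass is at most $P(C_i)+\e+0.1w^2\le w_i/\tw_i$. By averaging, one of them is good.

If $\te_i\le1/16$, we use the first piece $\nu_i$ instead. By~\eqref{eq:first}, $\e+w^2=w_i\te_i/\tw_i\le2\te_i|\nu_i|$. So~\eqref{eq:foreign} gives $\nu_i(C_i)\ge\frac78|\nu_i|$, and this piece is good. For a halfspace $B$, \eqref{eq:rep}, \eqref{eq:foreign} and~\eqref{eq:first} give
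\[
\nu_i(B)\le w_iD_i(B)+\eta+\e+0.1w^2\le|\nu_i|D_i(B)+\e+w^2\le|\nu_i|\big(D_i(B)+2\te_i\big).
\]
The same bound for the complement of $B$ completes the proof of (b). \qed

\section{Proofs of the remaining guarantees in Appendix~\ref{app:guar}}

\begin{proof}[Proof of Lemma~\ref{lem:polish}]
Let $z=\Polish(h,\nu)$. Since $4\psi(1/80)\le51$, we have $\norm{h-\mu_i}\le d_i+51$ and $\norm{z-\mu_i}\le d_i+111$. This suffices if $d_i>1$ or $\te_i>1/16$. Otherwise $\norm{h_i^*-h}\le53$, so $h_i^*$ is among the points that $\Polish$ considers.

We claim that, for every level $p\ge2\te_i$ and every affine $\ell$ with unit gradient,
\begin{equation}\label{eq:trim}
|M_p(\ell)-\ell(\mu_i)|\le4p\psi(p).
\end{equation}
Shift $\ell$ so that $\ell(\mu_i)=0$, and let $q_0$ be its quantile function under $D_i$. By (b), the distribution functions of $\ell$ under $\nu/|\nu|$ and under $D_i$ differ by at most $p$, so $q(u)\le q_0(u+p)$. For each even $s\le t$, H\"older's inequality gives
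\[
\int_p^{1-p}q\le\int_{2p}^1q_0=-\int_0^{2p}q_0\le(2p)^{1-1/s}\sqrt s .
\]
Hence $M_p(\ell)\le2p\psi(2p)/(1-2p)\le4p\psi(p)$. Replacing $\ell$ by $-\ell$ proves~\eqref{eq:trim}.

Since $\ell_{h_i^*,z'}(\mu_i)\le0$ for all $z'$, \eqref{eq:trim} shows that $h_i^*$ has score less than $2\te_i$. Then so does $z$, and $z$ is not rejected at the level $p\in[2\te_i,4\te_i)$. If $z\ne h_i^*$, it follows that $\ell_{z,h_i^*}(\mu_i)\le8p\psi(p)$. By~\eqref{eq:bis}, $\norm{z-\mu_i}\le d_i+64\te_i\psi(\te_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:region}]
Fix $j$, let $b=\pi(\mu_j)$, and let $a\in L_0$ satisfy $\norm{a-\mu_j}>r$. By~\eqref{eq:bis}, $\ell_{a,b}(\mu_j)>\psi(\eta)$, whereas $\pi(x)=a$ implies $\ell_{a,b}(x)\le0$. So $D_j\{\pi(x)=a\}\le\eta$ by~\eqref{eq:tail}. Summing over $a$,
\[
D_j\{x:\norm{\pi(x)-\mu_j}>r\}\le2\eta/w=w^2/50=:\xi .
\]
By the triangle inequality and separation, a point with $\norm{\pi(x)-\mu_j}\le r$ lies in $U_c$ if and only if $j=i$. Thus $D_i(U_c)\ge1-\xi$ and $\cX(U_c)\le w_iD_i(U_c)+\e+\xi$. The bound on the purity follows from $(\e+\xi)/(1-\xi)\le\e+3\xi\le\e+w^2/2$.
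\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
For $\ALD$, replace $\alpha$ by $\min(\alpha,1/3)$. View the trial as reading from an infinite sequence of labeled samples. Since $\cX(U)\ge w/2$, Markov's inequality shows that $n$ of them land in $U$ in time with probability at least $1/2$. This event is independent of the $n$ accepted samples and their labels. By Fact~\ref{fact:bin}, with probability at least $\min(\beta,1/4)\ge w/2$, at least $n_1=\lceil\alpha n\rceil$ of these samples have label $i$.

Condition on such labels. The first $n_1$ samples with label $i$ are i.i.d.\ from $D_i$ conditioned on $U$. An adversary can reproduce the law of the input from $n_1$ i.i.d.\ draws from $D_i$: it resamples those outside $U$ from the conditional law and adds the other $n-n_1$ points. By Markov's inequality, this exceeds its budget of $w^2n_1$ deletions with probability at most $1/50$. So the input is within total variation distance $1/50$ of an $\alpha$-input. The trial succeeds with probability at least $\frac12\cdot\frac w2\cdot(\frac12-\frac1{50})\ge\frac w{10}$.
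\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Let $\theta=p/20$, and fix a vector $y$ of length $\psi(p)/2$. For $\sigma\in\{-1,0,1\}$, let $D^\sigma$ put mass $\theta$ at $\sigma y$ and the rest at $0$. For even $s\le t$, its $s$-th central moment in any direction is at most $\theta\norm y^s\le(s/4)^{s/2}\le(s-1)!!$. So $D^\sigma\in\cD$.

Let $n$ be the input size of $\AR$ at $\alpha=1-p$. Let $S_0$ consist of $\lfloor pn/2\rfloor$ copies each of $y$ and $-y$, filled up to size $n$ with zeros. It has at least $\lceil\alpha n\rceil$ zeros. By Markov's inequality, $\lceil\alpha n\rceil$ draws from $D^\sigma$ contain at most $pn/2$ nonzero points with probability at least $0.9$, and then the adversary can complete them to $S_0$. Hence, for each $\sigma$, the output of $\AR$ on $S_0$ is within $g(\alpha)$ of $\sigma\theta y$ with probability at least $0.4$. Two of these three events intersect, so $2g(\alpha)\ge\theta\norm y=p\psi(p)/40$.
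\end{proof}

\section{Sharper learners for subfamilies}

This section is not needed for Theorem~\ref{thm:main}. A learner designed for a family $\cF\ne\cD$ may beat the bound of Lemma~\ref{lem:floor}. Its accuracy can still be inherited if, as in the proofs of~\cite{source} (see Remark~B.3 there), it is taken to succeed with high probability on large inputs.

\begin{lemma}
Suppose that $\AR$ uses $n\ge100/w^4$ points and succeeds with probability at least $3/4$, and that $g$ is known. With a different rejection rule in $\Polish$, Theorem~\ref{thm:general} holds with error $O(g(w_i'))$ in (2) for every $\cF$.
\end{lemma}

\begin{proof}
Run the algorithm with $\delta/2$ in place of $\delta$. For each piece $(h,\nu)$ and each $\alpha\in A$ with $\alpha\ge1-\eR$, make $O(\log\frac1{w\delta})$ trials of $\AR$ on $(U_h,\alpha)$. Reject $z$ at level $1-\alpha$ unless more than half of the returned points are within $2g(\alpha)$ of $z$. The list size and (1) are unaffected.

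For (2), take the piece given by Theorem~\ref{thm:peel}. As in Lemma~\ref{lem:polish}, we may assume that $d_i\le1$, so that $h_i^*$ is considered. By Lemma~\ref{lem:region} and $\tw_i\ge1/2$, the region $U_h$ captures $i$ with purity at least $\tw_i+w^2/5$. Let $\alpha\le\alpha_i$. In the proof of Lemma~\ref{lem:trial}, Chebyshev's inequality now gives enough labels $i$ with probability at least $15/16$. So a returned point is within $g(\alpha)$ of $\mu_i$ with probability at least $\frac{15}{16}(\frac34-\frac1{50})>\frac23$. By Chernoff's bound, with probability at least $1-\delta/2$, a majority of the returned points are this accurate for all such $i$ and $\alpha$. As $d_i\le g(\alpha_i)\le g(\alpha)$, the score of $h_i^*$ is then less than $1-\alpha_i$. So the output is not rejected at level $1-\alpha_i$. Two majorities intersect, so the output is within $3g(\alpha_i)\le3g(w_i')$ of $\mu_i$.
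\end{proof}

\section{Concentration bounds}\label{app:conc}

\begin{fact}[Vapnik--Chervonenkis; see {\cite[Chapters 12 and 13]{dgl}}]\label{fact:vc}
Take $n$ i.i.d.\ samples and a class of sets of VC dimension $V$. With probability at least $1-8(n+1)^Ve^{-na^2/32}$, the empirical frequency of every set in the class is within $a$ of its probability.
\end{fact}

\begin{fact}\label{fact:bin}
If $X\sim\mathrm{Bin}(n,\beta)$, then $\Pr[X\ge\beta n]\ge\min(\beta,1/4)$.
\end{fact}

For $\beta>1/n$, the probability exceeds $1/4$ by~\cite[Theorem~1]{gm}. For $\beta\le1/n$, it is at least $\Pr[X\ge1]\ge\beta$.

\end{document}
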